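# Sharp smoothed bounds for the Armijo rule in projection and contraction methods with discontinuous pseudomonotone operators of finite rank

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Armijo searches allow projection methods to treat non-Lipschitz variational inequalities, but their cost depends on an unknown modulus of continuity. We show that a Gaussian perturbation removes this dependence when the operator takes its values in a subspace of finite dimension $m$, as every operator on $\mathbb R^m$ does. For every such pseudomonotone operator, continuous or not, the probability that its direction varies by more than $a$ within distance $t$ of a Gaussian point of standard deviation $s$ is $O(\min\{1,\sqrt m\,t/(sa^2)\})$. This is optimal up to an absolute constant for $m\ge2$ and $a\le1/6$. Hence the Armijo rule for the normalized operator needs only logarithmically many trials in expectation at such a point. For problems with a Minty solution, we obtain an inertial projection and contraction method that finds a Goldstein-type approximate solution with probability at least $3/4$ at polynomial expected cost. With decreasing parameters it converges almost surely in norm to the minimum-norm Minty solution, under a regularity condition that covers all monotone and all continuous operators of the class. In infinite rank, no perturbation makes the search terminate almost surely for all monotone operators.

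**KEYWORDS** Variational inequality problem; projection and contraction method; Armijo rule; pseudomonotone mapping; discontinuous mapping; smoothed analysis

**MATHEMATICS SUBJECT CLASSIFICATIONS** 47H05; 47J20; 49J15; 60E15; 65K15

## 1. Introduction

Consider a real Hilbert space $\mathcal H$, a nonempty closed convex set $C\subset\mathcal H$ and a mapping $M:\mathcal H\to\mathcal H$. The associated variational inequality problem is to

$$\text{find } x^*\in C \text{ such that } \langle Mx^*,x-x^*\rangle\ge0\quad\forall x\in C. \tag{VIP}$$

Its solution set is written $\mathrm{VI}(C,M)$. Since we allow discontinuous operators, we work with the Minty solution set

$$S=\{x\in C:\ \langle My,y-x\rangle\ge0\ \ \forall y\in C\}.$$

This set is closed and convex. It contains $\mathrm{VI}(C,M)$ if $M$ is pseudomonotone, and the two sets coincide if $M$ is also continuous.

With fixed steps, the extragradient method [1], the projection and contraction method (PCM) [2], Tseng's method [3] and the subgradient extragradient method [4] require a Lipschitz constant. Line searches avoid this requirement, and in finite dimensions they work for continuous operators [5, 6]. In Hilbert spaces, Thong et al. [7] and Tan, Li and Cho [8] proved strong convergence for pseudomonotone operators that are uniformly continuous and sequentially weakly continuous. At an inertial point $u$, the six methods of [8] take the largest $\gamma\in\{\delta,\delta\zeta,\delta\zeta^2,\dots\}$ such that

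$$\gamma\|Mu-My\|\le\phi\|u-y\|,\qquad y=P_C(u-\gamma Mu). \tag{1}$$

Here $\delta>0$ and $\zeta,\phi\in(0,1)$.

Every trial in (1) costs a projection and an evaluation of $M$. Uniform continuity makes the number of trials finite but does not bound it. Quantitative analyses of such searches use a Hölder, local Lipschitz or $(L_0,L_1)$-Lipschitz condition [9–11]. For discontinuous operators the search may never stop, and methods such as Konnov's combined relaxation [12] use a different inner procedure. This raises a question: how much continuity does the Armijo rule need?

We answer it in the sense of smoothed analysis [13], by perturbing the point $u$ and leaving the problem unchanged. In contrast, the smoothed analysis of optimization methods in [14] perturbs the objective. Multiplying $M$ by a positive function changes neither its pseudomonotonicity nor the solutions, so a universal estimate can only concern the direction of $M$. Put

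$$\hat Mx=\frac{Mx}{\|Mx\|}\ \text{ if } Mx\ne0,\qquad \hat Mx=0\ \text{ if } Mx=0,$$

$$\omega(x,t)=\sup\{\|\hat My-\hat My'\|:\ \|y-x\|<t,\ \|y'-x\|<t\}.$$

Suppose that $M$ is pseudomonotone and takes its values in a subspace $V$ of dimension $m<\infty$. Let $u=\bar u+s\xi$, where $\xi$ is a standard Gaussian vector in $V$. We prove the following.

(i) With no continuity assumption,
$$\mathbb P\big(\omega(u,t)>a\big)\le\min\Big\{1,\frac{640\sqrt m\,t}{s\,a^2}\Big\}.$$
For $m\ge2$ and $a\le1/6$, this is sharp up to an absolute constant, jointly in $m$, $t$, $s$ and $a$.

(ii) For fixed $\phi,\zeta$ and $t\le\delta$, rule (1) applied to $\hat M$ returns a step below $t$ with probability $O(\min\{1,\sqrt m\,t/s\})$. This order is attained by monotone operators. The expected number of trials is $O(\log(2+\delta\sqrt m/s))$.

(iii) If $S\neq\emptyset$, an inertial PCM based on this rule finds a Goldstein-type approximate solution with probability at least $3/4$. Its expected cost is polynomial and involves no modulus of continuity. Under the regularity condition (C4) below, a Mann-type version converges almost surely in norm to the minimum-norm point of $S$.

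(iv) The rank assumption cannot be dropped from (ii), whatever the law of the perturbation. It holds with $m\le2$ in the three optimal control examples of [8], even before discretization.

The closest precedents for (i) concern monotone maps. These have locally bounded variation [15], and Lee, Sidford and Vempala [16] bounded the mean local variation of the gradient of a Lipschitz convex function. Qualitative continuity and single-directionality results for generalized monotone maps appear in [17, 18]. We know of no earlier quantitative estimate that is uniform over pseudomonotone operators. The scaling $a\sim\sqrt t$ has an analogue in the Hölder regularity of continuous solutions of balance laws [19].

Our proof of (i) combines a normalized form of Minty's parametrization [20], related to the ball-proximal operator [21], with a comparison of signs at two correlated Gaussian points, as in the study of noise sensitivity [22]. In (iii) we accumulate the clipped inertial term of [8]. Clipped accumulated momentum was used by Cutkosky, Mehta and Orabona [23] to find stationary points in the sense of Goldstein [24]. Random sampling near the iterate is also the basis of gradient sampling [25].

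Section 2 collects the tools. Section 3 proves the oscillation estimate and analyzes the search and the algorithm. Section 4 gives the lower bounds, Section 5 treats optimal control problems, and Section 6 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. The metric projection satisfies $\langle x-P_Cx,y-P_Cx\rangle\le0$ for all $y\in C$. A mapping $M$ is *pseudomonotone* if

$$\langle Mx,y-x\rangle\ge0\ \Longrightarrow\ \langle My,y-x\rangle\ge0 .$$

By contraposition, the same implication holds with two strict inequalities. A set-valued map is pseudomonotone if the implication holds for all choices of values.

Let $V$ be a Euclidean space of dimension $m\ge1$ with unit sphere $\mathbb S$. Let $\xi$ be a standard Gaussian vector in $V$, and put $\varphi_0=(2\pi)^{-1/2}$. We use three elementary facts:

- $\mathbb E\|\xi\|\le\sqrt m$;
- for $v\in\mathbb S$, the variable $\langle v,\xi\rangle$ lies in a given interval of length $b$ with probability at most $\varphi_0b$;
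- if $v,v'\in\mathbb S$ form the angle $\theta$, then $\mathbb P(\langle v,\xi\rangle\le0,\ \langle v',\xi\rangle\le0)=\frac12-\frac\theta{2\pi}$.

A set $\Gamma\subset V\times\mathbb S$ is *quasimonotone* if

$$\min\{\langle v,w'-w\rangle,\ \langle v',w-w'\rangle\}\le0\qquad\forall (w,v),(w',v')\in\Gamma .$$

Write $\Gamma(w)=\{v:(w,v)\in\Gamma\}$. By Zorn's lemma, every quasimonotone set lies in a maximal one. Taking the closure preserves quasimonotonicity, and so does adding $(w,v/\|v\|)$ for $0\ne v\in\operatorname{conv}\Gamma(w)$. A maximal set is therefore closed and contains all such pairs.

**Lemma 2.1** (standard; see [26]):

(a) *If a finite family of $N$ unit vectors $\theta_i$ has mutual distances at least $1$, then $h=\max_i\langle\theta_i,\xi\rangle$ satisfies $\operatorname{Var}h\le1$ and $\mathbb Eh\ge c\sqrt{\log N}$, with an absolute constant $c>0$.*

(b) *If each of $L$ successive events has conditional probability at least $1/2$ given the past, then fewer than $L/4$ of them occur with probability at most $e^{-L/8}$.*

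Part (a) consists of the Gaussian Poincaré and Sudakov inequalities. Part (b) follows from the Azuma–Hoeffding inequality.

## 3. Main results

We use the following assumptions. The last one is needed only for convergence of the iterates.

(C1) The space $\mathcal H$ is separable, and $C\subset\mathcal H$ is nonempty, closed and convex.

(C2) The set $S$ is nonempty.

(C3) The mapping $M$ is Borel measurable and pseudomonotone on $\mathcal H$. Its values lie in a given subspace $V$ of dimension $m$, where $1\le m<\infty$.

(C4) For each $z\in C\setminus S$ there is $y\in C$ such that $\langle Mw,z-w\rangle>0$ for all $w$ in some neighbourhood of $y$.

**Remark 3.1:** (a) Suppose that $\mathcal H=\mathbb R^m$ and that a Borel map $M$ is pseudomonotone only on $C$. Redefining $Mx=x-P_Cx$ outside $C$ gives (C3), because then $\langle Mx,y-x\rangle<0$ for $x\notin C$ and $y\in C$.

(b) Let $M$ be a selection of an upper semicontinuous pseudomonotone map $T$ with nonempty compact convex values in $V$. Then (C4) holds, and $S$ is the solution set of the multivalued variational inequality for $T$.

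Indeed, the solutions lie in $S$ by pseudomonotonicity. If $z\in C$ is not a solution, the minimax theorem gives $y_0\in C$ with $\max_{v\in Tz}\langle v,y_0-z\rangle<0$. Hence there are $c,G>0$ such that $\langle Mw,y_0-z\rangle\le-c$ and $\|Mw\|\le G$ near $z$. Take $y=z+\tau(y_0-z)$ with small $\tau>0$. For $w$ near $y$ we get $\langle Mw,z-w\rangle\ge\tau c-G\|w-y\|>0$.

(c) Under (C3), part (b) covers every continuous $M$ and every monotone $M$. In the monotone case take $T=\bar T\circ P_V$, where $\bar T$ is a maximal monotone extension in $V$ of $\{(P_Vx,Mx):x\in\mathcal H\}$. As $\bar T$ has full domain, it is upper semicontinuous with compact convex values.

### 3.1. The oscillation of a pseudomonotone operator

Our first lemma moves each point by a distance $t$ along its own direction. The moved points cover all of $V$ except possibly part of a thin slab.

**Lemma 3.1:** *Let $\Gamma\subset V\times\mathbb S$ be maximal quasimonotone, with $\Gamma(w)\neq\emptyset$ for all $w$. For $t>0$ put*

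$$R=\{w+tv:(w,v)\in\Gamma\},\qquad Z=\{w:0\in\operatorname{conv}\Gamma(w)\}.$$

(a) *Each $x\in R$ has a unique representation $x=w+t\nu(x)$ with $(w,\nu(x))\in\Gamma$. The set $R$ is closed, $\nu$ is continuous, and the graph of $\nu$ is quasimonotone.*

(b) *Each $x\notin R$ is within distance $t$ of a point of $Z$.*

(c) *The set $Z$ lies in an affine hyperplane.*

**Proof:** (a) For $x=w+tv$ and $x'=w'+tv'$ we have

$$\langle v,x'-x\rangle=\langle v,w'-w\rangle-\tfrac t2\|v-v'\|^2 .$$

Together with the symmetric identity, this gives

$$\min\{\langle v,x'-x\rangle,\langle v',x-x'\rangle\}\le-\tfrac t2\|v-v'\|^2 .$$

Quasimonotonicity follows. So does $\|v-v'\|^2\le2\|x-x'\|/t$, which yields uniqueness and continuity. The set $R$ is closed because $\Gamma$ is closed and $\mathbb S$ is compact.

(b) Let $B$ be the closed ball with centre $x$ and radius $t$. By Carathéodory's theorem, $w\mapsto\operatorname{conv}\Gamma(w)$ has closed graph. Apply Kakutani's theorem to

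$$(w,v)\mapsto\{P_B(w-v)\}\times\operatorname{conv}\Gamma(w)$$

on $B\times\{v:\|v\|\le1\}$. We obtain $w\in B$ and $v\in\operatorname{conv}\Gamma(w)$ such that $w$ minimizes $\langle v,\cdot\rangle$ on $B$. If $v\ne0$, then $x=w+tv/\|v\|\in R$. If $v=0$, then $w\in Z$.

(c) Suppose that $z_0,\dots,z_m\in Z$ are affinely independent. For each $i$, write $0$ as a convex combination of elements of $\Gamma(z_i)$ with positive weights, and let $v_i$ be one of these elements. Choose $z$ in the interior of the simplex spanned by the $z_i$ such that $\langle v_i,z-z_i\rangle\ne0$ for all $i$.

For each $i$, some $v\in\Gamma(z_i)$ then satisfies $\langle v,z-z_i\rangle>0$. Hence any $v'\in\Gamma(z)$ satisfies $\langle v',z_i-z\rangle\le0$ for all $i$. This is impossible for a unit vector $v'$ and an interior point $z$. ∎

**Theorem 3.1:** *Suppose that (C3) holds. Let $\bar u\in\mathcal H$ and let $\xi$ be a standard Gaussian vector in $V$. For all $s,t,a>0$,*

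$$\mathbb P\big(\omega(\bar u+s\xi,t)>a\big)\le\frac{640\sqrt m\,t}{s\,a^2}. \tag{2}$$

*In particular, $\mathbb E\,\omega(\bar u+s\xi,t)\le51\,m^{1/4}\sqrt{t/s}$.*

**Proof:** The function $\omega(\cdot,t)$ is lower semicontinuous, so the event is measurable.

*Step 1: reduction to unit vectors.* Fix $e\in\mathbb S$. Let $g_\pm(x)=\hat Mx$ if $Mx\ne0$, and $g_\pm(x)=\pm e$ otherwise. If $Mx=0$, then $\langle My,x-y\rangle\le0$ for every $y$. It follows that each of the two sets $\{(P_Vx,g_\pm(x)):x\in\mathcal H\}$ is quasimonotone.

Let $\Gamma$ be a maximal extension of one of them. For $x\in V$, let $\theta(x)$ be the largest angle between two vectors of $\bigcup_{\|y-x\|\le t}\Gamma(y)$. This function is upper semicontinuous. Since $\hat M=(g_++g_-)/2$, the inequality $\omega(u,t)>a$ implies $\theta(P_Vu)>a$ for at least one of the two choices of $\Gamma$. After a translation and a dilation, it suffices to prove

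$$\mathbb P(\theta(X)>a)\le320\sqrt m\,t/a^2 \tag{3}$$

for a standard Gaussian vector $X$ in $V$ and $a\le2$. We may assume that the right-hand side is less than $1$, so that $t/a<1/160$.

*Step 2: an event of probability nearly one half.* Define $\psi\in(0,\pi/2)$ and $\lambda$ by

$$\sin\psi=16\pi\varphi_0t/a,\qquad\lambda=\tan(\psi/2)\le\sin\psi .$$

Let $Y$ be an independent copy of $X$, and put $W=X\cos\psi+Y\sin\psi$. The pairs $(X,W)$ and $(W,X)$ have the same law, and

$$W-X=(Y-\lambda X)\sin\psi. \tag{4}$$

With $R$ and $\nu$ from Lemma 3.1, consider the event

$$A=\{W\in R,\ \langle\nu(W),X-W\rangle>0\}.$$

Lemma 3.1(b) and (c) give $\mathbb P(X\notin R)\le2\varphi_0t$. Exchanging $X$ and $W$ and using (4), we find

$$\mathbb P(A)=\mathbb P\big(X\in R,\ \langle\nu(X),Y\rangle>\lambda\langle\nu(X),X\rangle\big)\ge\tfrac12-\varphi_0t-\varphi_0\lambda\sqrt m .$$

Therefore the function

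$$F(x)=\tfrac12+2\varphi_0\lambda\|x\|-\mathbb P(A\mid X=x)$$

satisfies

$$\mathbb EF(X)\le\varphi_0t+3\varphi_0\lambda\sqrt m. \tag{5}$$

*Step 3: oscillation makes $F$ large.* Fix $X=x$, and let $(y,v)\in\Gamma$ with $\|y-x\|\le t$. On $A$, the point $w=W-t\nu(W)$ satisfies

$$\langle\nu(W),y-w\rangle=\langle\nu(W),x-W\rangle+t+\langle\nu(W),y-x\rangle>0 .$$

Since $(w,\nu(W))\in\Gamma$, we get $\langle v,w-y\rangle\le0$, and hence $\langle v,W-x\rangle\le2t$. By (4),

$$\langle v,Y\rangle\le\lambda\|x\|+2t/\sin\psi\quad\text{on }A.$$

Applying this to two vectors at angle $\theta(x)$ gives

$$\mathbb P(A\mid X=x)\le\frac12-\frac{\theta(x)}{2\pi}+2\varphi_0\Big(\lambda\|x\|+\frac{2t}{\sin\psi}\Big).$$

By the choice of $\psi$, this means

$$F(x)\ge\frac{\theta(x)}{2\pi}-\frac a{4\pi}. \tag{6}$$

*Step 4: $F$ is nonnegative.* Let $x\in R$. By Lemma 3.1(a), $\langle\nu(x),W-x\rangle\le0$ on $A$. Thus $\mathbb P(A\mid X=x)\le\frac12+\varphi_0\lambda\|x\|$, and $F(x)\ge0$.

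Let $x\notin R$. By Lemma 3.1(b), some point within distance $t$ of $x$ carries two vectors with negative inner product. Then $\theta(x)>\pi/2>a/2$, and (6) gives $F(x)\ge0$.

Markov's inequality, (5) and (6) now yield

$$\mathbb P(\theta(X)>a)\le\frac{4\pi}a\,\mathbb EF(X)\le\frac{4\pi\varphi_0t}a+\frac{96\pi\sqrt m\,t}{a^2}\le\frac{320\sqrt m\,t}{a^2}.$$

This proves (3) and hence (2). The bound on the mean follows from $\int_0^\infty\min\{1,b/a^2\}\,da=2\sqrt b$. ∎

### 3.2. The Armijo rule at a perturbed point

We call $\gamma>0$ *accepted* at $u$ if

$$\gamma\|\hat Mu-\hat My\|\le\phi\|u-y\|,\qquad y=P_C(u-\gamma\hat Mu), \tag{7}$$

and *rejected* otherwise. Put

$$\ell(s)=\frac{\phi^2s}{11000\sqrt m}.$$

**Theorem 3.2:** *Suppose that (C1) and (C3) hold, and let $u=\bar u+s\xi$ as in Theorem 3.1. Every fixed $\gamma>0$ is rejected with probability at most $\gamma/\ell(s)$. The search through $\delta,\delta\zeta,\delta\zeta^2,\dots$ stops almost surely. Its output $\gamma^*$ and its number $J$ of rejected trials satisfy*

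$$\mathbb P(\gamma^*<t)\le\frac t{\zeta\ell(s)}\quad(0<t\le\delta),\qquad\mathbb EJ\le\Big\lceil\frac{\log_+(\delta/\ell(s))}{\log(1/\zeta)}\Big\rceil+\frac1{1-\zeta}. \tag{8}$$

**Proof:** Let $b=640\sqrt m\,\gamma/(s\phi^2)$. By Theorem 3.1, the events

$$A_j=\{\omega(u,2^{j-1}\gamma)>2^{j-2}\phi\},\qquad j\ge0,$$

have total probability at most $\sum_{j\ge0}2^{3-j}b=16b$. Suppose that $\gamma$ is rejected. There are three cases.

*Case 1: $\|u-y\|\ge\gamma/4$.* Choose $j\ge0$ with $2^{j-2}\gamma\le\|u-y\|<2^{j-1}\gamma$. The failure of (7) implies $A_j$.

*Case 2: $\|u-y\|<\gamma/4$ and $Mu=0$.* Rejection forces $\|\hat Mu-\hat My\|=1$, so $A_0$ occurs.

*Case 3: $\|u-y\|<\gamma/4$ and $Mu\ne0$.* Here $\operatorname{dist}(u,C)<\gamma/4$, whereas

$$\operatorname{dist}(u-\gamma\hat Mu,C)=\|u-\gamma\hat Mu-y\|>3\gamma/4 .$$

Consider the deterministic closed convex set $Q=\{v\in V:\operatorname{dist}(\bar u+v,C)\le\gamma/2\}$. It contains $s\xi$ but not $s\xi-\frac34\gamma\hat Mu$. The normalization of the monotone map $I-P_Q$ on $V$ therefore has oscillation at least $1>\phi$ on the open ball of radius $\gamma$ about $s\xi$. By Theorem 3.1 for this map, Case 3 has probability at most $b$.

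Thus $\gamma$ is rejected with probability at most $17b\le\gamma/\ell(s)$. In particular, $\mathbb P(J>j)\le\min\{1,\delta\zeta^j/\ell(s)\}$, and summing over $j\ge0$ bounds $\mathbb EJ$. Finally, if $\gamma^*<t\le\delta$, then the unique trial value in $[t,t/\zeta)$ is rejected. ∎

Theorem 3.2 concerns the rule alone. It applies, conditionally on the past, to any algorithm that calls (7) at a freshly perturbed point.

### 3.3. The perturbed inertial projection and contraction algorithm

Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors in $V$.

---

**Algorithm 3.1** The perturbed inertial projection and contraction algorithm

**Initialization:** Fix $\delta>0$, $\zeta,\phi\in(0,1)$, $\alpha\in(0,2)$ and sequences $s_n>0$, $\epsilon_n>0$, $\mu_n\ge0$. Choose $x_1\in\mathcal H$ and set $d_1=0$.

**Iterative steps:** For $n=1,2,\dots$ proceed as follows.

**Step 1.** Put $p_n=x_n+d_n$ and $u_n=p_n+s_n\xi_n$.

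**Step 2.** Let $\gamma_n$ be the largest element of $\{\delta,\delta\zeta,\dots\}$ accepted at $u_n$. Put $y_n=P_C(u_n-\gamma_n\hat Mu_n)$.

**Step 3.** Put $z_n=u_n-\alpha\chi_nc_n$, where

$$c_n=u_n-y_n-\gamma_n(\hat Mu_n-\hat My_n),\qquad\chi_n=(1-\phi)\frac{\|u_n-y_n\|^2}{\|c_n\|^2}.$$

If $u_n=y_n$, take $\chi_n=1$.

**Step 4.** With $h_n=(z_n-p_n)/2$ and the convention $\epsilon_n/0=\infty$, put

$$x_{n+1}=\frac{x_n+h_n}{1+\mu_n},\qquad d_{n+1}=\min\Big\{1,\frac{\epsilon_n}{\|d_n+h_n\|}\Big\}(d_n+h_n).$$

---

**Remark 3.2:** Steps 2 and 3 are those of [8, Algorithm 3.4], applied to $\hat M$. They are almost surely well defined by Theorem 3.2. If $\mu_n=0$, the inertial term $d_{n+1}$ is $d_n+(x_{n+1}-x_n)$ clipped to length $\epsilon_n$. In [8] only a multiple of the last difference is clipped, and inertia enters the proof as an error. Here the clipping produces a decrease of energy, which will confine the iterates to small balls for long periods.

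We introduce the notation

$$r_n=d_n+h_n-d_{n+1},\qquad\beta_n=\alpha\chi_n\gamma_n,\qquad\kappa=\frac{\alpha(2-\alpha)(1-\phi)^2}{2(1+\phi)^2},$$

$$E_n(y)=\|x_n-y\|^2+\|d_n\|^2,\qquad\Delta_n=\kappa\|u_n-y_n\|^2+2\epsilon_n\|r_n\|,$$

$$\eta_n(y)=s_n\langle\xi_n,p_n-y\rangle+\tfrac12s_n^2\|\xi_n\|^2 .$$

Step 4 gives $\|d_{n+1}\|\le\epsilon_n$ and

$$x_{n+1}-d_{n+1}=x_n-d_n+r_n-\mu_nx_{n+1}. \tag{9}$$

**Lemma 3.2:** *Suppose that (C1) and (C3) hold. Then, for all $y\in C$,*

$$E_{n+1}(y)+2\mu_n\langle x_{n+1},x_{n+1}-y\rangle+\beta_n\langle\hat My_n,y_n-y\rangle+\Delta_n\le E_n(y)+\eta_n(y). \tag{10}$$

*Moreover, let $I$ be a fixed block of $L$ consecutive indices on which $s_n\ge s$. With probability at least $1-e^{-L/8}$,*

$$\sum_{n\in I}\beta_n\ge\frac{\alpha(1-\phi)L}{4(1+\phi)^2}\min\Big\{\delta,\frac{\zeta\ell(s)}2\Big\}. \tag{11}$$

**Proof:** We begin as in [8, Lemma 3.4]. By (7),

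$$\langle c_n,u_n-y_n\rangle\ge(1-\phi)\|u_n-y_n\|^2=\chi_n\|c_n\|^2,\qquad\|c_n\|\le(1+\phi)\|u_n-y_n\|.$$

In particular, $\chi_n\ge(1-\phi)/(1+\phi)^2$. The projection inequality gives $\langle c_n,y_n-y\rangle\ge\gamma_n\langle\hat My_n,y_n-y\rangle$. Expanding the square, we obtain

$$\|z_n-y\|^2\le\|u_n-y\|^2-2\beta_n\langle\hat My_n,y_n-y\rangle-2\kappa\|u_n-y_n\|^2 .$$

Next, $\|u_n-y\|^2=\|p_n-y\|^2+2\eta_n(y)$, and direct expansion shows that

$$\|x_n+h_n-y\|^2+\|d_n+h_n\|^2=E_n(y)+\tfrac12\big(\|z_n-y\|^2-\|p_n-y\|^2\big).$$

Since $x_n+h_n=(1+\mu_n)x_{n+1}$,

$$\|x_n+h_n-y\|^2\ge\|x_{n+1}-y\|^2+2\mu_n\langle x_{n+1},x_{n+1}-y\rangle .$$

If $r_n\ne0$, then $\|d_{n+1}\|=\epsilon_n$ and $\|d_n+h_n\|=\epsilon_n+\|r_n\|$. Thus in all cases

$$\|d_n+h_n\|^2\ge\|d_{n+1}\|^2+2\epsilon_n\|r_n\| .$$

These relations prove (10).

By (8), for $n\in I$ the event $\gamma_n\ge\min\{\delta,\zeta\ell(s)/2\}$ has conditional probability at least $1/2$ given $\xi_1,\dots,\xi_{n-1}$. Lemma 2.1(b) and the lower bound on $\chi_n$ give (11). ∎

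**Lemma 3.3:** *Suppose that (C1), (C3) and (C4) hold, and let $z\in C\setminus S$. There are $y\in C$, $c>0$ and a weak neighbourhood $U$ of $z$ such that $\langle\hat Mx,x-y\rangle\ge c$ for all $x\in U$.*

**Proof:** Take $y$ from (C4) and an orthonormal basis $e_1,\dots,e_m$ of $V$. For small $\tau>0$, the $2m$ points $w=y\pm\tau e_i$ satisfy $\langle Mw,z-w\rangle>0$. Let $U$ be the set of all $x$ with $\langle Mw,x-w\rangle>0$ for these $w$.

For $x\in U$, pseudomonotonicity gives $\langle Mx,x-w\rangle>0$. Hence $\hat Mx$ is a unit vector of $V$, and

$$\langle\hat Mx,x-y\rangle\ge\tau\max_i|\langle\hat Mx,e_i\rangle|\ge\tau/\sqrt m .$$

This proves the lemma. ∎

### 3.4. Complexity without continuity

For a discontinuous operator, the residual at a single point need not be small near a solution. We therefore use a constrained version of Goldstein's notion [24]. Call $x$ an *$(\epsilon,\rho)$-solution* if there are finitely many points $y_i\in C$ with $\|y_i-x\|\le\epsilon$, and convex weights $\lambda_i$, such that

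$$\sum_i\lambda_i\langle\hat My_i,y_i-y\rangle\le\rho\,(\epsilon+\|x-y\|)\qquad\forall y\in C. \tag{12}$$

For $C=\mathcal H$, this implies $\|\sum_i\lambda_i\hat My_i\|\le\rho$. Under (C4), Lemma 3.3 shows that the weak limit of any sequence of $(\epsilon_k,\rho_k)$-solutions with $\epsilon_k,\rho_k\to0$ belongs to $S$.

**Theorem 3.3:** *Suppose that (C1)–(C3) hold. Let $D\ge\operatorname{dist}(x_1,S)$, $0<\epsilon\le\min\{\delta,D\}$ and $0<\rho\le1$. Put*

$$K=\lceil D^2/\epsilon^2\rceil,\qquad L=\lceil24m^2/\rho^2\rceil .$$

*Run Algorithm 3.1 for $K$ blocks of $L$ iterations, with $\mu_n=0$, $\epsilon_n=\epsilon$ and $s_n=s=\epsilon/\sqrt{mL}$. Choose a block $I$ uniformly and independently, and let $\bar x$ be its first iterate.*

*There is a constant $B$, depending only on $\alpha,\phi,\zeta$, with the following properties. With probability at least $3/4$, the point $\bar x$ is a $(B\epsilon,B\rho)$-solution, certified by the points $y_n$, $n\in I$. The expected number of projections onto $C$ and evaluations of $M$ is at most*

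$$B\,\frac{m^2D^2}{\epsilon^2\rho^2}\,\log\frac{2m\delta}{\epsilon\rho}.$$

**Proof:** The cost bound follows from (8). Take $y=P_Sx_1$ in (10), so that $\langle\hat My_n,y_n-y\rangle\ge0$. By induction $E_n(y)$ is integrable, and $\mathbb E\eta_n(y)=ms^2/2$. Summing over all iterations gives

$$\mathbb E\sum_{n\in I}\Delta_n\le\frac{D^2+KLms^2/2}K\le\frac32\epsilon^2 .$$

Consider (11) and the four inequalities

$$\sum_{n\in I}\Delta_n\le30\epsilon^2,\qquad\sum_{n\in I}s^2\|\xi_n\|^2\le20\epsilon^2,\qquad\Big\|\sum_{n\in I}s\xi_n\Big\|\le5\epsilon,$$

$$\sum_{n\in I}s\langle\xi_n,p_n-\bar x\rangle\,\mathbf 1_{\{\|p_n-\bar x\|\le18\epsilon\}}\le90\epsilon^2 .$$

Each of these five inequalities fails with probability at most $1/20$. For (11), this holds because $L\ge24$. For the others it follows from the Markov and Chebyshev inequalities. Note that, given $I$, the last sum is a martingale sum of variance at most $(18\epsilon^2)^2$.

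Assume that all five hold, and let $x'$ be the iterate produced at the end of the block. Then $\sum_I\|r_n\|\le15\epsilon$. By (9), $x'$ and all $x_n$ with $n\in I$ lie within $17\epsilon$ of $\bar x$. Hence, for $n\in I$,

$$\|p_n-\bar x\|\le18\epsilon,\qquad\|y_n-\bar x\|\le\big(23+\sqrt{30/\kappa}\big)\epsilon .$$

For any $y\in C$, summing (10) over $I$ now gives

$$\begin{aligned}\sum_{n\in I}\beta_n\langle\hat My_n,y_n-y\rangle&\le\epsilon^2+\|\bar x-y\|^2-\|x'-y\|^2+\sum_{n\in I}\eta_n(y)\\&\le\epsilon^2+34\epsilon\|\bar x-y\|+100\epsilon^2+5\epsilon\|\bar x-y\|\\&\le101\,\epsilon\,(\epsilon+\|\bar x-y\|).\end{aligned}$$

Since $\ell(s)\le\epsilon\le\delta$, inequality (11) yields $\sum_I\beta_n\ge c\,\epsilon\sqrt L/m\ge c\,\epsilon/\rho$, where $c>0$ depends only on $\alpha,\phi,\zeta$. Dividing by $\sum_I\beta_n$ completes the proof. ∎

### 3.5. Strong convergence of the Mann-type version

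**Theorem 3.4:** *Suppose that (C1)–(C4) hold. Take $\mu_n=1/n$, $s_n=n^{-2/3}$ and $\epsilon_n=n^{-1/6}$ in Algorithm 3.1. Then, almost surely, $x_n$ converges in norm to $x^*=P_S0$. The expected number of trials in iteration $n$ is $O(\log(2mn))$, with a constant depending only on $\delta,\zeta,\phi$.*

**Proof:** The last assertion follows from (8). Write $E_n=E_n(x^*)$ and

$$b_n=\|x^*\|^2-\|x_{n+1}\|^2-n\Delta_n\le\|x^*\|^2 .$$

Use (10) with $y=x^*$, together with $2\langle x,x-x^*\rangle=\|x\|^2+\|x-x^*\|^2-\|x^*\|^2$. This gives

$$(n+1)E_{n+1}\le nE_n+b_n+\epsilon_n^2+n\eta_n(x^*). \tag{13}$$

Since $\sum s_n^2<\infty$, summing (13) and taking expectations shows that $\sup_n\mathbb EE_n<\infty$. The martingale series $\sum s_n\langle\xi_n,p_n-x^*\rangle$ and $\sum s_n\xi_n$ are therefore bounded in $L^2$, and they converge almost surely. Also $\sum s_n^2\|\xi_n\|^2<\infty$ almost surely. Thus, on a single event of probability one,

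$$\sum_n\eta_n(y)\ \text{ converges for every } y\in C. \tag{14}$$

Let $I_k=\{n:k^3\le n<(k+1)^3\}$. Then $|I_k|\ge3k^2$, and $s_n\ge(k+1)^{-2}$ on $I_k$. By (11) and the Borel–Cantelli lemma, almost surely

$$\liminf_{k\to\infty}\sum_{n\in I_k}\beta_n>0. \tag{15}$$

Fix an outcome for which all these properties hold. By (13), (14) and Kronecker's lemma,

$$E_{N+1}\le\frac1{N+1}\sum_{n=1}^Nb_n+o(1). \tag{16}$$

In particular, $\{x_n\}$ is bounded. Let $\bar b_k$ be the mean of $b_n$ over $I_k$. We claim that $\limsup_k\bar b_k\le0$.

Suppose instead that $\bar b_k\ge\vartheta>0$ along a subsequence. Along it, $\sum_{I_k}\Delta_n=O(1/k)$, and so

$$\sum_{n\in I_k}\|r_n\|=O(k^{-1/2}),\qquad\max_{n\in I_k}\|u_n-y_n\|\to0 .$$

Moreover $\sum_{I_k}\mu_n\to0$, $d_n\to0$ and $s_n\xi_n\to0$. It follows from (9) that

$$\max_{n\in I_k}\big(\|x_{n+1}-x_{k^3}\|+\|y_n-x_{k^3}\|\big)\to0. \tag{17}$$

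Pass to a further subsequence with $x_{k^3}\rightharpoonup z$. By (17), $z\in C$. By (17) and $\bar b_k\ge\vartheta$, we also have $\|z\|^2\le\|x^*\|^2-\vartheta$. Hence $z\notin S$.

Take $y$, $c$ and $U$ from Lemma 3.3. For large $k$ in the subsequence, all $y_n$ with $n\in I_k$ lie in $U$. Summing (10) over $I_k$ and using (14) and (17), we obtain

$$c\sum_{n\in I_k}\beta_n\le E_{k^3}(y)-E_{(k+1)^3}(y)+o(1)=o(1).$$

This contradicts (15), and the claim follows.

In the sum in (16), the complete blocks therefore contribute at most $o(N)$. The last incomplete block contributes at most $O(N^{2/3})$, since $b_n\le\|x^*\|^2$. Hence $E_n\to0$. ∎

## 4. Examples and lower bounds

We now show that Theorems 3.1 and 3.2 are sharp. In this section $c$ denotes a positive absolute constant that may change between formulas. For a finite family of vectors $\theta_i$, let $G(w)$ be the difference between the largest and the second largest of the numbers $\langle\theta_i,w\rangle$.

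**Lemma 4.1:** *For every $k\ge1$ there is a finite family of unit vectors $\theta_i\in\mathbb R^k$ such that*

$$\mathbb P(G(\xi)\le t)\ge c\min\{1,\sqrt k\,t\}\qquad\forall t>0 .$$

*The family either consists of two opposite vectors or satisfies $|\langle\theta_i,\theta_j\rangle|\le1/6$ for $i\ne j$.*

**Proof:** For bounded $k$, two opposite vectors suffice. For large $k$, a random choice gives at least $e^{ck}$ unit vectors with $|\langle\theta_i,\theta_j\rangle|\le1/6$. By Lemma 2.1(a), $h=\max_i\langle\theta_i,\xi\rangle$ has mean at least $c\sqrt k$.

We may assume $t\le1$. Put $\tau=t/2$ and $A=\{G>t\}$, and let $A_i$ be the part of $A$ where $i$ is the maximizing index. On $A_i-\tau\theta_i$ the index $i$ is still the unique maximizer, so these translates are disjoint. Adding their Gaussian measures and using Jensen's inequality, we get

$$1\ge\mathbb E\big[\mathbf 1_Ae^{\tau h-\tau^2/2}\big]\ge\mathbb P(A)\exp\big(\tau\,\mathbb E[h\mid A]-\tau^2/2\big).$$

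If $\mathbb P(A)<1/2$, there is nothing to prove. Otherwise $\operatorname{Var}h\le1$ gives $\mathbb E[h\mid A]\ge\mathbb Eh-\sqrt2$. Hence $\mathbb P(A)\le e^{-c\sqrt k\,t}$ for large $k$. ∎

**Example 4.1 (sharpness of the step size bound):** Let $C=\mathcal H=\mathbb R^m$, and use Lemma 4.1 with $k=m$. Put $Mx=\theta_i$, where $i$ is the first index maximizing $\langle\theta_i,x\rangle$. This is a selection of the subdifferential of a convex function, so it is monotone.

If $\gamma>\frac65G(u)$, the index chosen at $u$ is not maximal at $y=u-\gamma Mu$. Then $\|Mu-My\|>1$, and $\gamma$ is rejected. Thus the unperturbed search never stops at a point with $G(u)=0$. For $u=s\xi$, Lemma 4.1 gives

$$\mathbb P(\gamma^*<t)\ge c\min\{1,\sqrt m\,t/s\}.$$

This matches (8) for fixed $\phi,\zeta$. Taking $t=s/\sqrt m$ also gives $\mathbb EJ\ge c\log_+(\delta\sqrt m/s)/\log(1/\zeta)$.

For each fixed $t$, the same lower bound holds for a Lipschitz monotone operator, and so within the class of [8]. Indeed, as $\tau\to0$, the gradient of $\tau\log\sum_ie^{\langle\theta_i,x\rangle/\tau}$ tends to $M$ locally uniformly on $\{G>0\}$. Almost surely, $u$ and the finitely many trial points with $\gamma\ge t$ lie in this set. Fatou's lemma then gives the bound for small $\tau$, with a smaller $c$.

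**Example 4.2 (joint sharpness of the oscillation bound):** Let $m\ge2$ and $0<a\le1/6$. We construct a pseudomonotone operator on $\mathbb R^m$ such that

$$\mathbb P(\omega(\xi,t)>a)\ge c\min\{1,\sqrt m\,t/a^2\}\qquad\forall t>0. \tag{18}$$

A dilation then covers every $s>0$.

Put $k=m-1$, write $x=(w,z)\in\mathbb R^k\times\mathbb R$, and take the vectors of Lemma 4.1. Let

$$N=\lfloor1/(3a)\rfloor\ge2,\qquad r=4/\sqrt k,\qquad\lambda=r/N^2\le1 .$$

Let $\Pi$ be the set of probability vectors $p=(p_i)$ with entries in $N^{-1}\mathbb Z$ and at most two nonzero entries. Define

$$\theta_p=\sum_ip_i\theta_i,\qquad f_p(w)=\langle\theta_p,w\rangle-\frac r2\sum_ip_i^2 .$$

For distinct $p,p'\in\Pi$ we have $\|\theta_p-\theta_{p'}\|\ge1/N$. This is clear for two opposite vectors. In the other case it holds because the Gram matrix of at most four of the $\theta_i$ is at least $I/2$. Since $\|\theta_p\|\le1$, the normalizations of the vectors $(\theta_p,1)$ are at mutual distance at least $1/(2N)>a$.

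Suppose that $G(w)\le r/4$, which has probability at least $c$. Moving mass $1/N$ from the best index to the second best increases $f_p(w)$ above its best value at a point mass. So a maximizer $p$ has two nonzero entries. Transferring mass $1/N$ between them, in either direction, gives two elements of $\Pi$ whose values average to $f_p(w)-\lambda$. Thus at least two elements of $\Pi$ are within $\lambda$ of the maximum.

By averaging over independent random signs, we can fix $\varepsilon_p\in\{-1,1\}$ with the following property. For all $w$ in a set $\mathcal W$ of Gaussian measure at least $c$, both signs occur among the elements within $\lambda$ of the maximum.

Define $q_p(x)$ as the unique solution of

$$q_p-\varepsilon_p\lambda\sin\frac{q_p}{2\lambda}=f_p(w)+z .$$

Let $q=\max_pq_p$, and put $Mx=(\theta_p,1)$ for the first maximizing $p$. Each $q_p$ is a strictly increasing function of $\langle(\theta_p,1),x\rangle$. Hence $\langle Mx,y-x\rangle\ge0$ implies $q(y)\ge q(x)$, while $\langle My,x-y\rangle>0$ implies $q(x)>q(y)$. So $M$ is pseudomonotone.

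The selected $p$ also maximizes $f_p(w)+\varepsilon_p\lambda\sin(q(x)/2\lambda)$. For $w\in\mathcal W$, its sign is therefore $+1$ when the sine equals $1$, and $-1$ when the sine equals $-1$. Since $q(w,\cdot)$ is continuous and increases at rate at least $2/3$, the map $M(w,\cdot)$ has a jump in every closed interval of length $6\pi\lambda$.

As $\lambda\le1$, the open $t$-neighbourhood of these jumps has Gaussian measure at least $c\min\{1,t/\lambda\}$. At all such points $\omega((w,z),t)>a$. Finally $\lambda\le144a^2/\sqrt k$, which proves (18).

**Example 4.3 (infinite rank):** Let $C=\mathcal H$ be separable and infinite dimensional. Let $u$ have any Borel probability law, and fix $\tau\in(0,1)$. By tightness there is a compact convex set $Q$ with $\mathbb P(u\in Q)>1-\tau$. The subspace $\bigcup_nn(Q-Q)$ is $\sigma$-compact, so some unit vector $e$ lies outside it. Define

$$Mx=e\quad(x\in Q),\qquad Mx=e+2\,\frac{x-P_Qx}{\|x-P_Qx\|}\quad(x\notin Q).$$

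This is a Borel selection of the subdifferential of the coercive convex function $\langle e,\cdot\rangle+2\operatorname{dist}(\cdot,Q)$. It is monotone, and $S\ne\emptyset$.

Let $u\in Q$ and $\gamma>0$. Then $y=u-\gamma e\notin Q$, and $b=\langle e,y-P_Qy\rangle/\|y-P_Qy\|$ lies in $[-1,0)$. Hence

$$\langle\hat My,e\rangle=\frac{1+2b}{\sqrt{5+4b}}\le\frac1{\sqrt5}<\frac12 .$$

Thus $\|\hat Mu-\hat My\|>1$, and every $\gamma$ is rejected. The search never stops with probability greater than $1-\tau$.

## 5. Applications to optimal control problems

Consider the problem

$$\begin{aligned}\text{minimize}\quad&\Phi(x(T))\\ \text{subject to}\quad&\dot x(t)=A(t)x(t)+B(t)p(t),\quad x(0)=x_0\in\mathbb R^k,\\&p(t)\in U\quad\text{for a.e. }t\in[0,T].\end{aligned}$$

Here $A$ and $B$ are continuous, and $U\subset\mathbb R^l$ is nonempty, compact and convex. The cost $\Phi:\mathbb R^k\to\mathbb R$ is either convex, possibly nonsmooth, or continuously differentiable and pseudoconvex.

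Let $C\subset L^2([0,T];\mathbb R^l)$ be the set of admissible controls. The terminal state is $\tilde x+\mathcal Lp$ for a fixed $\tilde x$ and a bounded linear operator $\mathcal L$, which we assume to be nonzero. Let $g$ be the least-norm subgradient of $\Phi$ in the convex case and the gradient in the pseudoconvex case. Put

$$Mp=\mathcal L^*g(\tilde x+\mathcal Lp),\qquad V=\operatorname{ran}\mathcal L^* .$$

**Corollary 5.1:** *With the parameters of Theorem 3.4, Algorithm 3.1 converges almost surely in $L^2$ to the optimal control of least norm. Iteration $n$ uses $O(\log(2kn))$ projections in expectation, with a constant depending only on $\delta,\zeta,\phi$.*

**Proof:** The map $g$ is Borel and pseudomonotone, and hence so is $M$. Thus (C3) holds with $m\le k$. Remark 3.1(b) applies to $\mathcal L^*\partial\Phi(\tilde x+\mathcal L\,\cdot)$ in the convex case and to $M$ itself in the pseudoconvex case. It gives (C4) and identifies $S$ with the set of optimal controls. This set is nonempty because $\mathcal L(C)$ is compact. Theorem 3.4 now applies. ∎

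**Example 5.1 (rocket car with a nonsmooth cost):** Take the dynamics $\dot x_1=x_2$, $\dot x_2=p$, $|p|\le1$ of [8, Example 5.2], with the terminal cost $|x_1(5)|+|x_2(5)|$. The operator $M$ is discontinuous on $L^2$, so the theorems of [8] do not apply. Corollary 5.1 applies with $V=\operatorname{span}\{1,t\}$. The perturbation in Step 1 is then a random affine function of time.

**Remark 5.1:** Restricting the controls to piecewise constant functions preserves the inequality $m\le k$. The bound on the cost of the search is therefore independent of the mesh.

## 6. Conclusions

For operators of finite rank, pseudomonotonicity alone makes the direction of the operator nearly constant around most points. We determined the worst-case Gaussian measure of the exceptional set up to an absolute constant, for rank at least two and oscillation thresholds at most $1/6$. This gives the optimal order of the step size tail of the normalized Armijo rule. For problems with a Minty solution, it also gives an inertial projection and contraction method whose complexity involves no modulus of continuity, and which converges almost surely in norm under (C4).

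Our lower bounds concern the oscillation and the Armijo rule. They do not restrict methods that use prescribed steps or cutting planes, and we do not claim that the iteration bound of Theorem 3.3 is optimal. Whether its factor $m^2$ is necessary for methods based on (7) remains open.
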